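# The Size of Neural Weights for Samples with Restricted Coincidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the integer weights of a linear threshold neuron must be when the training examples overlap only slightly. A binary sample has coincidence $c$ if any two of its examples share at most $c$ ones, and sparseness $d$ if each example has at most $d$ ones. For $n$ inputs, $1\le c\le n$, and $d\ge 3$, the worst-case size of the weights is shown to be $(\Theta(k))^{n/2}$, where $k=\min\{d,\sqrt{cn}\}$. When one of the two restrictions dominates, the constant in the base is found as well. Coincidence $c=o(n)$ leads to weights of size $((1+o(1))cn)^{n/4}$. A growing sparseness $d=o(\sqrt{cn})$ leads to weights of size $((1+o(1))d)^{n/2}$. In particular, while disjoint examples can be learned with weights $\pm1$, allowing a single common component per pair of examples already requires half as many bits per weight as allowing arbitrary samples. The lower bounds come from a construction that turns the determinant of a finite geometry into an entry of an inverse matrix without increasing the coincidence.

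**Keywords:** linear threshold neuron, size of weights, coincidence, sparseness, ill-conditioned matrix

## 1. Introduction

A neuron stores what it has learned in its weights. The precision these weights need is therefore a basic measure of the difficulty of a learning task. It bounds the memory required for the hypothesis, and it gives a lower bound on the running time of every learning rule that changes integer weights in small steps.

For unrestricted binary examples this measure is well understood. Muroga et al. (1961) showed that integer weights of size $n^{n/2}2^{-\Omega(n)}$ suffice for every threshold function of $n$ variables. Håstad (1994) proved that size $n^{n/2}2^{-O(n)}$ can be necessary when $n$ is a power of two. Alon and Vũ (1997) obtained such a bound for all $n$ by constructing binary matrices whose inverses have very large entries. Long and Servedio (2014) considered examples with at most $d$ ones and found the worst case to be $d^{\Theta(n)}$ for $d\ge3$.

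Schmitt (2004) classified neural learning problems by two parameters of the sample. One is the sparseness $d$. The other is the coincidence $c$, the largest number of ones that two different examples have in common. In his dichotomy theorems the coincidence acts as a switch: the problems are easy for $c=0$, and for a given sparseness all positive values of $c$ fall on the same side. One problem is left outside the classification, namely consistency for neurons with arbitrary weights, because linear programming solves it in polynomial time for all $c$ and $d$.

Here we ask what the coincidence does to this remaining problem. *How large must the weights be if the examples are almost disjoint?* We know of no earlier study of this question. The constructions of Håstad and of Alon and Vũ do not answer it, since they are derived from Hadamard matrices and their examples overlap heavily. The natural candidates with small overlaps, the lines of a projective plane, do not answer it either, since their incidence matrix is well conditioned.

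We show that the size of the weights is governed by the single quantity $k=\min\{d,\sqrt{cn}\}$. The worst case is $(\Theta(k))^{n/2}$, with absolute constants, for all $1\le c\le n$ and $d\ge 3$. If only the coincidence is restricted and $c=o(n)$, it is $((1+o(1))cn)^{n/4}$. Thus the number of bits per weight jumps from a constant at $c=0$ to about $\frac14 n\log_2 n$ at $c=1$, and all further growth of $c$ only doubles it. If $d$ tends to infinity and $d=o(\sqrt{cn})$, the worst case is $((1+o(1))d)^{n/2}$. This sharpens the bound of Long and Servedio to an asymptotic formula for the base. It also shows that for $d=o(\sqrt n)$ the same base is reached with coincidence 1.

The upper bounds follow from classical determinant estimates, and the main work lies in the lower bounds. We start with an incidence matrix of Füredi (1996), which has small coincidence and a large determinant. We delete a few of its ones at random and prove that the result has nearly full rank modulo every prime. This allows us to attach a thin border after which the entire determinant appears as one entry of the inverse. Finally, we encode the border by binary rows that run along the lines of the geometry, so that the coincidence is preserved exactly.

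Section 2 contains the definitions and Section 3 the main theorems. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 lists some open questions. A fact about prime numbers is derived in the appendix.

## 2. Neurons, Samples, and Matrices

We first define the quantity to be studied and then a matrix parameter that is used for bounding it from below.

### 2.1 Neurons and Samples

A linear threshold neuron with weights $w\in\mathbb R^n$ and threshold $t\in\mathbb R$ outputs 1 on $x\in\{0,1\}^n$ if $w\cdot x\ge t$, and 0 otherwise. A sample is a set $S\subseteq\{0,1\}^n\times\{0,1\}$ of labeled examples, and $\mathrm{Dom}(S)$ is the set of vectors occurring in it. The sample is separable if some neuron is consistent with it, that is, reproduces all its labels.

Following Schmitt (2004), we say that $S$ has coincidence at most $c$ if $x\cdot y\le c$ for all distinct $x,y\in\mathrm{Dom}(S)$. It has sparseness at most $d$ if $x\cdot x\le d$ for all $x\in \mathrm{Dom}(S)$.

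We write $W(n,c,d)$ for the least integer $W$ such that every separable sample in $n$ variables with coincidence at most $c$ and sparseness at most $d$ is consistent with a neuron whose weights are integers in $[-W,W]$. The threshold can then be rounded up to an integer. Throughout, $c$ is an integer, while $d$ may be real.

### 2.2 Matrices

The coincidence and the sparseness of a binary matrix are those of its set of rows. A row with exactly one 1 is called a singleton. For $c,d\ge1$ let
$$\chi(n,c,d)=\max |(B^{-1})_{ji}|.$$
The maximum is taken over all nonsingular binary $n\times n$ matrices $B$ with coincidence at most $c$ and sparseness at most $d$, all $j$, and all $i$ such that row $i$ of $B$ is a singleton. We have $\chi(1,c,d)=1$, and we put $\chi(0,c,d)=1$.

The symbols $I$ and $J$ denote identity and all-ones matrices, and $\|\cdot\|$ is the spectral norm. We use the following standard fact. If a diagonal block of a $2\times2$ block matrix and its Schur complement are both nonsingular, then so is the matrix, and the other diagonal block of its inverse is the inverse of the Schur complement.

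## 3. Theorems on the Size of Weights

The first statement separates the restrictions that admit small weights from those that do not. It is elementary and serves to delimit the range of the other results.

**Theorem 1** *If $c=0$ or $d\le2$, then $W(n,c,d)\le 2n+2$. If $c\ge1$ and $d\ge3$, then $W(n,c,d)\ge1.46^{\,n-3}$.*

On the exponential side, the base is determined up to a constant factor for all values of the parameters.

**Theorem 2** *There is a constant $\delta>0$ such that for all $n$, all $1\le c\le n$, and all $d\ge3$, the number $k=\min\{d,\sqrt{cn}\}$ satisfies*
$$(\delta k)^{n/2}\;\le\; W(n,c,d)\;\le\;(n+1)^2(k+1)^{n/2}.$$

In the next two theorems $n$ tends to infinity, and $c$ and $d$ may depend on $n$. The first concerns the case where the coincidence is the effective restriction.

**Theorem 3** *If $1\le c=o(n)$ and $d\ge\sqrt{cn}$, then $W(n,c,d)=\big((1+o(1))\,cn\big)^{n/4}$.*

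The second concerns the case where the sparseness is the effective restriction.

**Theorem 4** *If $1\le c\le n$, $d\to\infty$, and $d=o(\sqrt{cn})$, then $W(n,c,d)=\big((1+o(1))\,d\big)^{n/2}$.*

All lower bounds are attained by samples with only $n+1$ examples. The Perceptron rule, started at zero, changes each weight by $0$ or $\pm1$ per update. Hence it needs at least $((1-o(1))n)^{n/4}$ updates on some separable sample of $n+1$ examples in which no two examples share more than one 1.

## 4. Upper Bounds

We treat the cases with small weights in Section 4.1 and the general case in Section 4.2.

### 4.1 Small Weights

The case $c=0$ of the following lemma is contained in Algorithm 4 of Schmitt (2004). The case $d\le 2$ is a standard ranking argument.

**Lemma 5** *We have $W(n,0,d)\le1$, and $W(n,c,d)\le2n+2$ for $d\le 2$.*

**Proof** If $c=0$, let $w_i=1$ when component $i$ occurs in a positive example and $w_i=-1$ otherwise. Take $t=0$ if the zero vector is a positive example and $t=1$ otherwise.

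If $d\le2$, choose a consistent neuron with $w\cdot x\ne t$ on $\mathrm{Dom}(S)$. Put $v_0=-t/2$ and $v_i=w_i-t/2$. For each example, $w\cdot x-t$ equals $v_i+v_j$ for some $i,j\in\{0,\dots,n\}$. Replace every nonzero $v_i$ by its sign times the rank of $|v_i|$ among the distinct nonzero absolute values. This preserves the sign of each $v_i+v_j$. The new values yield the weights $v_i-v_0$ and the threshold $-2v_0$. ■

### 4.2 Arbitrary Restrictions

The next proof combines the method of Muroga et al. (1961) with the counting argument of Kővári et al. (1954). It establishes the upper bounds in Theorems 2, 3, and 4.

**Theorem 6** *For $c,d\ge1$ and $k=\min\{d,\sqrt{cn}\}$ we have $W(n,c,d)\le(n+1)^2(k+1)^{n/2}$.*

**Proof** Let $S$ be a nonempty separable sample obeying the restrictions, and consider the matrix whose rows are the elements of $\mathrm{Dom}(S)$. Take a square submatrix of order $\nu\le n$ with average row sum $a$ and column sums $r_j$. Then $a\le d$ and
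$$\nu a^2\le\sum_j r_j^2\le \nu a+c\nu(\nu-1).$$
Thus $a\le k+1$. By Hadamard's inequality and the inequality of the means, every minor has absolute value at most $(k+1)^{n/2}$.

The inequalities $w\cdot x-t\ge0$ for positive examples and $w\cdot x-t\le-1$ for negative examples define a nonempty polyhedron. A minimal face contains a point that is obtained by setting some variables to zero and solving a nonsingular square subsystem with equality. Multiply this point by the absolute value of the determinant of the subsystem. The result is an integer point of the polyhedron.

By Cramer's rule, each of its nonzero weights is, up to sign, a determinant of order at most $n+1$. At most two columns of this determinant do not come from the examples, and these have entries in $\{0,-1\}$. Expansion along them gives at most $(n+1)^2$ minors of the kind estimated above. ■

## 5. Lower Bounds

Section 5.1 reduces the task to bounding $\chi$. The main construction occupies Sections 5.2 to 5.5. It works for special parameter values and is extended to all values in Section 5.6.

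### 5.1 From Inverses to Weights

The use of inverse matrices for bounding weights, and the idea of multiplying such bounds by linking matrices, are due to Alon and Vũ (1997). We need versions that respect the sample restrictions.

**Lemma 7** *For $n,c,d\ge1$ we have $W(n,c,d)\ge\chi(n,c,d)$.*

**Proof** Let $B$ attain the maximum in row $j$ of its inverse. Denote the rows of $B$ by $b_1,\dots,b_n$ and let $b_0=0$. Put $\alpha_i=(B^{-1})_{ji}$ for $i\ge1$ and $\alpha_0=-\sum_{i\ge1}\alpha_i$. Label $b_i$ positive if and only if $\alpha_i\ge0$. This sample obeys the restrictions. It is separable because its points are affinely independent.

For a consistent neuron with integer parameters, the number $w\cdot b_i-t+\frac12$ is at least $\frac12$ on positive examples and at most $-\frac12$ on negative ones. Since $\sum_i\alpha_ib_i$ is the $j$th unit vector and $\sum_i\alpha_i=0$, we get
$$w_j=\sum_{i=0}^n\alpha_i\big(w\cdot b_i-t+\tfrac12\big)\ge\tfrac12\sum_{i=0}^n|\alpha_i|\ge\max_i|\alpha_i|.\qquad ■$$

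**Lemma 8** *For $c\ge1$ and $d\ge2$ we have $\chi(n_1+n_2,c,d)\ge\chi(n_1,c,d)\,\chi(n_2,c,d)$.*

**Proof** We may assume $n_1,n_2\ge 1$. Let $B_1$ and $B_2$ attain the maxima at the positions $(j_1,i_1)$ and $(j_2,i_2)$ of their inverses. Writing $e_i$ for unit vectors, form
$$B=\begin{pmatrix}B_1&0\\ e_{i_2}e_{j_1}^T&B_2\end{pmatrix}.$$
The only altered row has two ones and meets every other row at most once. Row $i_1$ is still a singleton. The lower left block of $B^{-1}$ is $-B_2^{-1}e_{i_2}e_{j_1}^TB_1^{-1}$, and its entry $(j_2,i_1)$ has the required absolute value. ■

We can now finish the proof of Theorem 1. Let row $i$ of $B$ have ones in those of the positions $i,i-1,i-3$ that are positive. The differences between these positions are distinct, so the coincidence is at most 1. The first row is a singleton. The first column of $B^{-1}$ has entries $(-1)^{i-1}a_i$, where $a_1=a_2=a_3=1$ and $a_i=a_{i-1}+a_{i-3}$. As $1.46^3<1.46^2+1$, we have $a_n\ge1.46^{\,n-3}$, and Lemma 7 applies.

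The other lower bounds rest on the following result. Let
$$\theta_h=(2h)^{-1/(h-1)},$$
and note that $\theta_h\to1$ as $h\to\infty$.

**Theorem 9** *Let $q=ch+1$ be a sufficiently large prime, where $c\ge1$ and $h\ge3$ are integers. Then there is an $N$ with $q(h-1)\le N\le(1+o(1))qh$ such that*
$$\chi(N,c,q+2)\ge\big((1-o(1))\,\theta_h\sqrt q\,\big)^N .$$
*The terms $o(1)$ tend to zero as $q\to\infty$, uniformly in $c$ and $h$.*

Until the end of Section 5.5 we assume that $q,c,h$ are as in this theorem. All implied constants are absolute. We fix the parameters
$$\varepsilon=q^{-1/10},\qquad\gamma=q^{-1/8},\qquad\rho=q^{3/8},\qquad r=\lceil q^{9/10}\rceil .$$

### 5.2 A Well-Conditioned Incidence Matrix

We use the construction of Füredi (1996). Let $H$ be the subgroup of order $c$ of $\mathbb F_q^*$. Let $V$ be the set of orbits of nonzero vectors of $\mathbb F_q^2$ under multiplication by $H$. It has $(q+1)h$ elements, $h$ in each of the $q+1$ directions. Define binary $V\times V$ matrices $F$ and $D$ by
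$$F_{uv}=1\iff\det(u,v)\in H,\qquad D_{uv}=1\iff u\text{ and }v\text{ have the same direction}.$$
We call the rows of $F$ *lines* and its columns *points*, and we identify a line with the set of points where it has a 1.

Counting solutions of one or two linear equations gives the following facts. A line contains no point of its own direction and exactly one point of every other direction, hence $q$ points in all. Distinct lines of the same direction are disjoint. Lines of different directions share exactly $c$ points. The same holds with points and lines exchanged. Consequently,
$$FF^T=qI+c(J-D),\qquad FD=DF=J-D. \tag{1}$$

By (1), the singular values of $F$ are $q$ on the constant vectors, $\sqrt q$ on the kernel of $D$, and $1$ on the remaining $q$ dimensions. The values 1 are too small for our purpose. The next lemma removes them in one of two ways, depending on $h$.

**Lemma 10** *There are a square submatrix $P$ of $F$, of order $m$ with $q(h-1)\le m\le(q+1)h$, and an $m\times m$ matrix $G$ with the following properties. Either $G=0$, or else $P=F$, $G=qD$, and $h\ge q^{0.01}$. Moreover:*

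*(P1) Every row and every column of $P$ has between $q/2$ and $q$ ones.*

*(P2) Two distinct rows, or two distinct columns, of $P$ share at most $c$ ones, and $c\le q^2/m$.*

*(P3) In every submatrix of $P$ with at least $\gamma m$ rows and at least $\gamma m$ columns, the fraction of ones is at least $q/(3m)$.*

*(P4) For every real $\lambda\ge1$, all singular values of $P+\lambda G$ are at least $q^{0.48}$, and $|\det(P+\lambda G)|\ge(\theta_h\sqrt q)^m$.*

**Proof** Properties (P2) and (P3) hold for every square submatrix of the stated order. For (P2), note that $cm\le q^2-1$. For (P3), we have $\|F-(q/|V|)J\|\le\sqrt q$ and $|V|\le2m$. So the fraction in question is at least $q/(2m)-\sqrt q/(\gamma m)\ge q/(3m)$.

*Case 1: $h\ge q^{0.01}$.* Take $P=F$ and $G=qD$. Then (P1) is clear. By (1), the kernel and the image of $D$, which are orthogonal, are invariant under $F+\lambda qD$. On the kernel all singular values are $\sqrt q$. Within the image, the matrix acts as the scalar $q+\lambda qh$ on the constant vectors and as $\lambda qh-1$ on their orthogonal complement. All singular values are therefore at least $\sqrt q$, which gives (P4).

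*Case 2: $h<q^{0.01}$.* Take $G=0$. Let $\omega$ generate $\mathbb F_q^*$. For $x\in\mathbb F_q$ and $j\in\mathbb Z_h$, write $(x,j)$ for the orbit of $\omega^j(1,x)$. Then line $(a,i)$ contains point $(x,j)$ if and only if $x-a\in\omega^{-i-j}H$. The remaining direction supplies $h$ lines $\ell_j$ and $h$ points $p_i$. They can be numbered so that $\ell_j=\{(x,j):x\in\mathbb F_q\}$ and $p_i$ lies exactly on the lines $(a,i)$, $a\in\mathbb F_q$.

To form $P$, keep the lines $(a,i)$ and points $(x,j)$ with $1\le i,j\le h-1$, and keep $\ell_j$ and $p_i$ for $1\le i,j\le h-2$. Then $m=q(h-1)+h-2$. Every row and column retains at least $(h-1)c\ge q/2$ ones, so (P1) holds.

The unitary Fourier transform in the coordinate from $\mathbb F_q$ makes $F$ and $P$ block diagonal. A nontrivial additive character $\tau$ contributes to $F$ the $h\times h$ block $\Gamma$ with
$$\Gamma_{ij}=\sum_{y\in\omega^{-i-j}H}\tau(y).$$
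On this block the all-ones matrix of order $|V|$ acts as zero, and $D$ acts as the all-ones matrix $J_h$. Thus (1) becomes $\Gamma\Gamma^*=qI-cJ_h$ and $\Gamma J_h=-J_h$. It follows that
$$\|\Gamma\|=\sqrt q,\qquad|\det\Gamma|=q^{(h-1)/2},\qquad\Gamma^{-1}=(\Gamma^*-cJ_h)/q .$$
The corresponding block $\Gamma'$ of $P$ arises by deleting row 0 and column 0. Hence
$$|\det\Gamma'|=|\det\Gamma|\cdot|(\Gamma^{-1})_{00}|\ge q^{(h-1)/2}\,\frac{c-\sqrt q}{q}\ge\frac{q^{(h-1)/2}}{2h}.$$
No singular value of $\Gamma'$ exceeds $\sqrt q$, so each is at least $\sqrt q/(2h)$.

The trivial character, together with the $\ell_j$ and $p_i$, contributes to $P$ the block
$$\begin{pmatrix}cJ_{h-1}&\sqrt q\,L\\ \sqrt q\,L^T&0\end{pmatrix},$$
where $L$ is the identity matrix of order $h-2$ with a zero row appended. This block has order $2h-3$. Since $c\ge\sqrt q$, its determinant has absolute value $cq^{h-2}\ge q^{(2h-3)/2}$. If it maps $(\xi,\upsilon)$ to $(\alpha,\beta)$, then for $j\le h-2$,
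$$\xi_j=\frac{\beta_j}{\sqrt q},\qquad \xi_{h-1}=\frac{\alpha_{h-1}}c-\sum_{i}\frac{\beta_i}{\sqrt q},\qquad \upsilon_j=\frac{\alpha_j-\alpha_{h-1}}{\sqrt q}.$$
So the entries of its inverse are at most $1/\sqrt q$ in absolute value, and its singular values are at least $\sqrt q/(2h)$.

Altogether, the singular values of $P$ are at least $\sqrt q/(2h)\ge q^{0.48}$, and $|\det P|\ge q^{m/2}(2h)^{-q}\ge(\theta_h\sqrt q)^m$. ■

From now on, points and lines are those of $P$. Note that $q<m<q^2$.

### 5.3 Random Deletions

We aim at a matrix with nearly the determinant guaranteed by (P4) whose Smith normal form has few diagonal entries other than 1. For random integer matrices with independent, identically distributed entries, much more precise results of this type are known (Nguyen and Wood, 2022). They do not apply here because we may only change entries where $P$ has a 1. The following geometric lemma makes up for this.

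Let $p$ be a prime and $K$ a subspace of $\mathbb F_p^m$, with coordinates indexed by the points. Each point defines a linear functional on $K$, namely its coordinate. A line is *poor* for $K$ if the functionals of its points span a space of dimension at most $\rho$. Otherwise it is *rich*.

**Lemma 11** *Suppose that $\dim K\ge r$ and that every nonzero vector of $K$ has more than $\gamma m$ nonzero coordinates. Then fewer than $\gamma m$ lines are poor for $K$.*

**Proof** Assume that the set $\mathcal E$ of poor lines has at least $\gamma m$ elements. Let $u=\lfloor18\rho/\gamma\rfloor$, and draw $\ell,\ell_0,\ell_1,\dots,\ell_u$ independently and uniformly from $\mathcal E$. Let $K'$ consist of the vectors of $K$ that vanish on $\ell_1\cup\dots\cup\ell_u$. Since $u\rho\le18q^{7/8}<r$, this space is nonzero. So the union $Y$ of the supports of its vectors has more than $\gamma m$ points. We estimate in two ways the probability $\pi$ that $\ell\cap\ell_0\cap Y\neq\emptyset$.

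First fix $\ell$, and let $V_i$ be the span of the functionals of the points in $\ell\cap\ell_i$. All functionals in $V_1+\dots+V_u$ vanish on $K'$. The event therefore implies $V_0\not\subseteq V_1+\dots+V_u$. The spaces $V_0,\dots,V_u$ lie in a common space of dimension at most $\rho$, so at most $\rho$ of them can fail to be contained in the sum of the others. As they are independent and identically distributed,
$$\pi\le\rho/(u+1)<\gamma/18 .$$

Now fix $\ell_1,\dots,\ell_u$ instead, and let $f(x)$ be the number of poor lines through the point $x$. By (P3), the average of $f$ over $Y$ is at least $a=|\mathcal E|q/(3m)\ge2$. By convexity, $\sum_{x\in Y}f(x)(f(x)-1)\ge|Y|a^2/2$. By (P2), the number of ordered pairs of poor lines that meet in $Y$ is then at least
$$\frac{|Y|a^2}{2c}\ge\gamma m\cdot\frac{|\mathcal E|^2q^2}{9m^2}\cdot\frac m{2q^2}=\frac{\gamma|\mathcal E|^2}{18}.$$
Thus $\pi\ge\gamma/18$, a contradiction. ■

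In the next proof we treat dependencies of small and of large support separately, as is customary in the study of random binary matrices (see, e.g., Kahn et al., 1995).

**Lemma 12** *There is a binary matrix $A\le P$ (entrywise) such that $X=A+G$ satisfies*
$$|\det X|\ge\big((1-o(1))\theta_h\sqrt q\,\big)^m$$
*and has rank greater than $m-r$ modulo every prime.*

**Proof** Obtain $A$ by replacing each 1 of $P$ independently by 0 with probability $\varepsilon$. We show that $X$ has both properties with probability $1-o(1)$. The entries of $X$ lie in $\{0,1,q\}$, so a minor of order $s$ has absolute value at most $m^{2s}$.

*Step 1: The determinant.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent $m\times m$ random matrices with mean zero and $\|Z_i\|\le1$. Suppose that $\sum\mathbb E Z_iZ_i^T$ and $\sum\mathbb E Z_i^TZ_i$ have norm at most $v$. Then
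$$\Pr\Big[\big\|\textstyle\sum Z_i\big\|\ge y\Big]\le2m\exp\Big(-\frac{y^2}{2v+2y/3}\Big).$$
Apply this to $R=A-(1-\varepsilon)P$, with one summand for each 1 of $P$. We can take $v=\varepsilon q=q^{0.9}$, so $\|R\|\le q^{0.46}$ with probability $1-o(1)$. With $Q=P+G/(1-\varepsilon)$ we have $X=Q\big((1-\varepsilon)I+Q^{-1}R\big)$. Hence (P4) gives
$$|\det X|\ge(1-\varepsilon-q^{-0.02})^m(\theta_h\sqrt q)^m .$$
In the remaining steps it suffices to count outcomes in which $X$ is nonsingular.

*Step 2: Short dependencies.* We claim that with probability $1-o(1)$, modulo every prime, any set of at most $\gamma m$ rows of $X$ is linearly independent, and likewise for the columns. The properties used are symmetric, so we consider only rows.

Let $\mathcal S$ be a minimal dependent set of $s\le\gamma m$ rows modulo $p$. Some minor of order $s$ in these rows is nonzero and divisible by $p$, whence $p\le m^{2s}$. Further, there is a set $T$ of $s-1$ columns on which these rows have rank $s-1$ modulo $p$. For given $s$ there are at most $m^{4s}$ triples $(p,\mathcal S,T)$.

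Fix a triple and condition on the columns in $T$. They determine the dependency up to a scalar, and by minimality all its coefficients must be nonzero. Every column outside $T$ whose point lies on a line of $\mathcal S$ has a random entry in one of these rows. It therefore satisfies the dependency with probability at most $1-\varepsilon$, independently of the other columns. By the Cauchy–Schwarz inequality, (P1), and (P2), the number of points on the lines of $\mathcal S$ is at least
$$\frac{(sq/2)^2}{sq+s^2c}\ge\frac{s}{4(1/q+\gamma)}\ge\frac s{8\gamma}.$$
The failure probability is thus at most
$$\sum_{s\ge1}m^{4s}\exp\Big(-\varepsilon s\Big(\frac1{8\gamma}-1\Big)\Big),$$
which is $o(1)$ because $\varepsilon/\gamma=q^{1/40}$ and $m<q^2$.

*Step 3: The rank.* Suppose that $X$ is nonsingular and has the property of Step 2, but its right kernel $K$ modulo some prime $p$ has dimension at least $r$. Then $p^r$ divides $\det X$, so
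$$p\le m^{2m/r}\le\exp(4q^{1.1}\ln q).$$
By Step 2 for columns, Lemma 11 applies to $K$, and fewer than $\gamma m$ lines are poor. By Step 2 for rows, the rows of these lines are independent modulo $p$. Extend them by further rows to a basis of the row space, and let $\mathcal I$ be a set of $r$ rows outside this basis. Then $K$ is the kernel of the rows outside $\mathcal I$, and all lines in $\mathcal I$ are rich for $K$.

Now fix $p$ and $\mathcal I$, and condition on the rows outside $\mathcal I$. This determines their kernel $K$. A rich line has more than $\rho$ points whose functionals on $K$ are independent. Given the other entries of its row, at most one choice of the entries at these points makes the row orthogonal to $K$. Hence the probability that all lines in $\mathcal I$ are rich and their rows are orthogonal to $K$ is at most $(1-\varepsilon)^{\rho r}\le\exp(-q^{1.175})$. Summing over $p$ and $\mathcal I$ gives at most
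$$\exp\big(4q^{1.1}\ln q+r\ln m-q^{1.175}\big)=o(1).\qquad ■$$

Let $s$ be the number of invariant factors of $X$ that exceed 1. A prime dividing the smallest of them divides all of them, so $s<r$. Also $s\ge1$, since $|\det X|>1$.

### 5.4 Moving the Determinant into the Inverse

The determinant of $X$ is, up to sign, the product of its invariant factors. The next lemma performs this multiplication inside an inverse matrix, using one new row and column per factor.

**Lemma 13** *Let $X$ be a nonsingular $m\times m$ matrix with entries in $\{0,\dots,m\}$ and with exactly $s\ge1$ invariant factors greater than 1. Then there is a nonsingular matrix*
$$M=\begin{pmatrix}X&C\\U&Z\end{pmatrix}$$
*of order $m+s$, with entries in $\{0,\dots,m^3+1\}$, such that $|(M^{-1})_{m+1,m+s}|=|\det X|$.*

**Proof** Write $X=T_1\,\mathrm{diag}(n_1,\dots,n_s,1,\dots,1)\,T_2$ with unimodular $T_1,T_2$ and all $n_i\ge2$. Let $C_0$ consist of the first $s$ columns of $T_1$, and $U_0$ of the first $s$ rows of $T_2$. Then
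$$U_0X^{-1}C_0=\Delta,\qquad\text{where }\Delta=\mathrm{diag}(1/n_1,\dots,1/n_s).$$
Using braces for the entrywise fractional part, put
$$C=X\{X^{-1}C_0\},\qquad U=\{U_0X^{-1}\}X .$$
These matrices have the form $C_0-XE_1$ and $U_0-E_2X$ with integer matrices $E_1,E_2$. So they are integer matrices, and $UX^{-1}C-\Delta$ is one as well. The entries of $C$ and $U$ lie in $[0,m^2]$, and those of $UX^{-1}C=U\{X^{-1}C_0\}$ lie in $[0,m^3]$. Since the entries of $\Delta$ lie in $[0,1)$, the matrix $UX^{-1}C-\Delta$ is the integer part of $UX^{-1}C$ and is nonnegative.

Let $E$ be the $s\times s$ matrix with ones directly above the diagonal and zeros elsewhere, and put $Z=UX^{-1}C-\Delta+E$. The Schur complement of $X$ in $M$ is the bidiagonal matrix $E-\Delta$. The entry $(1,s)$ of its inverse has absolute value $n_1\cdots n_s=|\det X|$. ■

### 5.5 Restoring the Coincidence

The matrix $M$ is not binary, and its border may be dense. We cannot afford a new variable for each entry of the border. Instead, we split the border into pieces that fit into existing lines, and we use only a small fraction of the lines and points for this.

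**Proof of Theorem 9** Take $X=A+G$ from Lemma 12 and $M$ from Lemma 13. The entries of $M$ have $b=O(\log q)$ bits, and $s<q^{0.9}$. We regard the rows of $M$ as linear forms in the *original* variables: $z_x$ for each point $x$, and $y_1,\dots,y_s$ for the border.

We introduce *auxiliary* variables one at a time. Each comes with a *defining row*, which is the sum of the new variable and a set of earlier ones. Setting all defining rows to zero makes every variable a linear form in the original variables, called its *value*. We also create $m+s$ *principal rows*. Each is a sum of distinct variables whose value is, up to sign, the corresponding row of $M$.

Together these rows form a square binary matrix $B$. Its block of defining rows and auxiliary variables is triangular with unit diagonal. The Schur complement of this block is $M$ with some rows negated. So $B$ is nonsingular, and $B^{-1}$ has an entry $\pm\det X$ in the column of the last principal row.

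Two devices are used repeatedly. The first is a variable of value 0, defined by a singleton row. The second is an *adder*. For variables $u$ and $v$, possibly equal, it introduces three variables $u',v',o$ with defining rows
$$u'+u,\qquad v'+v,\qquad o+u'+v' .$$
The value of the output $o$ is the sum of the values of $u$ and $v$. The variables $u'$ and $v'$ are used nowhere else. Hence each row of an adder shares at most one variable with any other row of $B$. Adders also serve for copying and doubling.

*Step 1: Covers.* Color the lines independently and uniformly with $g=\lfloor q/(4\ln m)\rfloor$ colors. By (P1), a given point lies on no line of a given color with probability at most $e^{-q/(2g)}\le m^{-2}$. As $g<m$, there is a coloring in which every color class covers all points. We have $2sb\le g$. The $2sb$ smallest classes are disjoint *covers* whose total size is at most
$$\mu=2sbm/g=O(mq^{-0.1}\log^2q).$$
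Exchanging points and lines, we obtain disjoint point sets $Q_{j,e}$, for $1\le j\le s$ and $0\le e<b$, each of which meets every line. Their total size is also at most $\mu$.

Some variables will be *located* at a point. We locate $z_x$ at $x$, and we locate $y_1,\dots,y_s$ at any $s$ distinct points.

*Step 2: The matrix $G$.* This step is omitted if $G=0$. For each direction introduce $v$ and $v'$ with defining rows $v+\sum z_x$ and $v'+v$, where $x$ runs through the points of that direction. Call the first of these a *direction row*. From $v'$, compute with $O(\log q)$ adders a *direction variable* of value $q\sum z_x$. Since $h\ge q^{0.01}$, this step needs $O(q\log q)=O(mq^{-0.01}\log q)$ variables.

*Step 3: The first $m$ rows.* Compute all values $2^ey_j$ by doubling. For each $x\in Q_{j,e}$, create by adders two new variables with values $2^ey_j$ and $z_x+2^ey_j$, and locate both at $x$.

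Consider a line $\ell$. For each pair $(j,e)$ such that bit $e$ of $C_{\ell j}$ is 1, assign the term $2^ey_j$ to one point of $\ell\cap Q_{j,e}$. Different terms go to different points. Assign also the term $z_x$ to $x$ whenever $A_{\ell x}=1$. If a point receives any terms, their sum is the value of one variable located there. Therefore row $\ell$ of $M$ is the value of the sum of a set $R_\ell$ of variables. This set consists of variables located at distinct points of $\ell$ and, if $G\ne0$, the direction variable for the direction of $\ell$.

*Step 4: The last $s$ rows.* By binary expansion, each of the last $s$ rows of $M$ has the form
$$\sum_{e<b}2^e\Big(\sum Y_e+\sum Y'_e\Big),$$
where $Y_e$ is a set of variables $z_x$ and $Y'_e$ is a set of variables $y_j$. Altogether there are $2sb$ such sets, each consisting of variables located at distinct points. Give each set its own cover, and distribute its variables among the lines of that cover so that every variable goes to a line through its location. In this way each line $\ell$ of a cover receives one, possibly empty, set $Y(\ell)$.

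If $\ell$ belongs to no cover, take $\sum R_\ell$ as its principal row. Otherwise introduce three variables with defining rows
$$v_1+\sum\big(R_\ell\setminus Y(\ell)\big),\qquad v_2+\sum\big(R_\ell\cap Y(\ell)\big),\qquad v_3+\sum\big(Y(\ell)\setminus R_\ell\big). \tag{2}$$
Apart from these rows, $v_1,v_2,v_3$ occur only as inputs of adders. An adder for $v_1+v_2$ yields the value of $-\sum R_\ell$, and its output, as a singleton, is the principal row for $\ell$. An adder for $v_2+v_3$ yields the value of $-\sum Y(\ell)$.

Summing the latter outputs over each cover and applying Horner's scheme, we obtain $s$ variables whose values are the negatives of the last $s$ rows of $M$. These variables, as singletons, are the remaining principal rows. Steps 3 and 4 need $O(\mu)$ variables.

*Step 5: Verification.* No row has more than $q+2$ variables. Singletons, adder rows, and the rows $v'+v$ of Step 2 share at most one variable with any other row. Each remaining row is a direction row or belongs to a line $\ell$, being either $\sum R_\ell$ or one of the rows (2). A row belonging to $\ell$ contains at most one variable located at each point of $\ell$, and none located elsewhere. There are four cases.

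- Rows belonging to the same line are disjoint.
- Rows belonging to distinct lines of the same direction can share only the direction variable, because the lines are disjoint.
- Rows belonging to lines $\ell,\ell'$ of different directions share only located variables, hence at most $|\ell\cap\ell'|\le c$.
- Direction rows are mutually disjoint. Each shares at most one variable with a row belonging to a line, because a line has at most one point in every direction.

So $B$ has coincidence at most $c$, and its last principal row is a singleton. Its order is $N=m+O(mq^{-0.01}\log q)$, with $N\ge m$. In particular, $q^{(N-m)/2}=(1+o(1))^N$, and therefore
$$\chi(N,c,q+2)\ge|\det X|\ge\big((1-o(1))\theta_h\sqrt q\,\big)^N.\qquad ■$$

### 5.6 Arbitrary Coincidence and Sparseness

To apply Theorem 9 we need primes $q$ for which $q-1$ factors in roughly prescribed proportions. The following lemma is proved in the appendix.

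**Lemma 14** *For every $\zeta\in(0,\frac12)$ there is an $h_1$ such that for all integers $c\ge1$ and $h\ge h_1$ there are positive integers $c'\le c$ and $h'\le h$ for which $q=c'h'+1$ is prime and $(1-\zeta)^2ch\le q\le(1-\zeta)ch$.*

It yields matrices of almost any desired order.

**Lemma 15** *For every $\eta\in(0,1)$ there is an integer $h_0\ge2$ such that for all integers $c\ge1$ and $n\ge h_0^2c$ there is an $N$ with $(1-\eta)n\le N\le n$ and*
$$\chi(N,c,\sqrt{cn})\ge\big((1-\eta)cn\big)^{N/4}.$$

**Proof** Choose $\zeta$ small in terms of $\eta$, and then $h_0$ large. Apply Lemma 14 with $h=\lfloor\sqrt{n/c}\rfloor$. Then
$$(1-3\zeta)\sqrt{cn}\le q\le(1-\zeta)\sqrt{cn}.$$
Moreover, $h'\ge(q-1)/c$, so $(1-4\zeta)\sqrt{n/c}\le h'-1<h'\le\sqrt{n/c}$. Both $q$ and $h'$ are large when $h_0$ is large.

Theorem 9, applied to $q,c',h'$, provides an $N$ with $(1-7\zeta)n\le N\le n$. We have $c'\le c$ and $q+2\le\sqrt{cn}$, and the factor $(1-o(1))\theta_{h'}$ is at least $1-\zeta$. The bound follows. ■

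The next result is valid without any condition on the size of $n$. Together with Lemma 7 it completes the proof of Theorem 2.

**Lemma 16** *There is a constant $\delta\in(0,1)$ such that for all $n,c\ge1$ and $d\ge2$,*
$$\chi(n,c,d)\ge(\delta k(n))^{n/2},\qquad\text{where }k(n)=\min\{d,\sqrt{cn},n\}.$$

**Proof** Let $h_0$ belong to $\eta=\frac12$ in Lemma 15. We claim that for each $n$ there is an $N\in\{1,\dots,n\}$ with
$$\chi(N,c,d)\ge\big(k(n)/h_0^2\big)^{N/2}. \tag{3}$$
Write $k=k(n)$. If $k<h_0^2$, take $N=1$. Otherwise let
$$c'=\min\{c,\lfloor k/h_0^2\rfloor\},\qquad n'=\min\{n,\lfloor k^2/c'\rfloor\}.$$
Then $n'\ge\lfloor k\rfloor\ge h_0^2c'$ and $k^2/(2h_0^2)\le c'n'\le k^2\le d^2$. Lemma 15, applied to $c'$ and $n'$, gives an $N\in\{1,\dots,n'\}$ with $\chi(N,c,d)\ge(k/(2h_0))^{N/2}$. This implies (3).

The function $k(\cdot)$ is nondecreasing. So (3), Lemma 8, and induction on $n$ give
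$$\chi(n,c,d)\ge\prod_{i=1}^n\big(k(i)/h_0^2\big)^{1/2}.$$
Finally, $k(i)\ge(i/n)k(n)$ and $n!\ge(n/e)^n$. Thus $\delta=1/(eh_0^2)$ suffices. ■

For the two asymptotic formulas, we use Lemma 15 on almost all variables and Lemma 16 on the rest.

**Proof of Theorems 3 and 4** In both theorems $k=\min\{d,\sqrt{cn}\}$ tends to infinity, so Theorem 6 gives $W(n,c,d)^{2/n}\le(1+o(1))k$. For the converse, fix $\eta\in(0,1)$ and the corresponding $h_0$. We claim that for large $n$ there is an $n_1$ with
$$(1-\eta)n\le n_1\le n,\qquad\chi(n_1,c,d)\ge\big((1-\eta)k\big)^{n_1/2}. \tag{4}$$

In Theorem 3 we have $k=\sqrt{cn}\le d$ and $n/c\to\infty$, so (4) follows directly from Lemma 15.

In Theorem 4 we have $k=d$ for large $n$. Put $c'=\min\{c,\lfloor d/h_0\rfloor\}$ and $n'=\lfloor d^2/c'\rfloor$. Then
$$n'\ge h_0^2c',\qquad d^2-d\le c'n'\le d^2,\qquad n'\le d^2/c+2h_0d=o(n).$$
For large $n$, Lemma 15 gives an $N\in\{1,\dots,n'\}$ with $\chi(N,c,d)\ge((1-\eta)d)^{N/2}$. By Lemma 8, (4) holds with $n_1=N\lfloor n/N\rfloor$.

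Now write $n-n_1=un$, where $0\le u\le\eta$. Since $k(un)\ge uk$, Lemma 16 gives $\chi(un,c,d)\ge(\delta uk)^{un/2}$, with $0^0=1$. Lemmas 7 and 8 and (4) then yield
$$W(n,c,d)^{2/n}\ge(1-\eta)(\delta u)^uk .$$
As $(\delta u)^u\to1$ for $u\to0$ and $\eta$ was arbitrary, we obtain $W(n,c,d)^{2/n}=(1+o(1))k$. ■

## 6. Conclusions

For the size of the weights, a bound $c\ge1$ on the coincidence acts like a bound $\sqrt{cn}$ on the sparseness. Under the conditions of Theorems 3 and 4, the estimate that follows from Cramer's rule and Hadamard's inequality is exact up to a factor $e^{o(n)}$. Almost disjoint examples, although nearly orthogonal, thus give no protection against very large weights.

Several questions remain. In three ranges our results determine the base only up to a constant factor: when $d$ is a fixed fraction of $\sqrt{cn}$, when $c$ and $d$ are both proportional to $n$, and when $d$ is fixed. For fixed $d$ it would be particularly interesting to know whether the exact growth rate depends on $c\ge1$ at all. Further, our samples arise from random deletions, and we have no explicit family with coincidence 1 that requires weights $n^{n/4-o(n)}$. Finally, coincidence 1 means that the bipartite graph of examples and components has no cycle of length four. One may ask how the size of the weights decreases when longer cycles are excluded too.

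## Appendix A. Primes with a Prescribed Factorization of $q-1$

Let $\psi(x;g,1)$ be the sum of the von Mangoldt function over the positive integers up to $x$ that are congruent to 1 modulo $g$, and let $\varphi$ be Euler's function. We use the known estimate
$$\sum_{Q\le g<2Q}\Big|\psi(x;g,1)-\frac x{\varphi(g)}\Big|=o(x)\qquad\text{uniformly for }1\le Q\le3\sqrt x. \tag{5}$$
For $Q\le x^{0.49}$ it follows from the Bombieri–Vinogradov theorem (Bombieri, 1965). For the remaining $Q$ it follows from the main theorem of Bombieri et al. (1987). That theorem bounds the sum by $O\big(x(\log y/\log x)^2(\log\log x)^{B}\big)$, with an absolute constant $B$, whenever $x\ge y\ge3$ and $Q^2\le xy$. For bounded $c$, the proof below needs only the prime number theorem for arithmetic progressions.

**Proof of Lemma 14** Let $x=(1-\zeta)ch$ and $a=\min\{c,h\}$. Then $x$ is large when $h$ is large, and $a\le\sqrt{ch}\le2\sqrt{(1-\zeta)x}$. The interval $[(1-\zeta)a,a]$ contains at least $\zeta a$ integers $g$. They all lie in $[Q,2Q)$ for $Q=\max\{1,(1-\zeta)a\}$, and they satisfy $\varphi(g)\le a$. Applying (5) at $x$ and at $(1-\zeta)x$, we obtain
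$$\sum_{(1-\zeta)a\le g\le a}\big(\psi(x;g,1)-\psi((1-\zeta)x;g,1)\big)\ge\zeta^2x-o(x).$$
There are $x^{1/2+o(1)}$ proper prime powers up to $x$. Each is counted at most $x^{o(1)}$ times, by the standard bound on the number of divisors. So their total contribution is $o(x)$.

Hence there is a prime $q$ with $(1-\zeta)x<q\le x$ such that $q-1$ has a divisor $g\in[(1-\zeta)a,a]$. Then $g\le\min\{c,h\}$ and
$$\frac{q-1}g\le\frac{x}{(1-\zeta)a}=\max\{c,h\}.$$
The numbers $g$ and $(q-1)/g$, in the appropriate order, serve as $c'$ and $h'$. ■

## References

Alon, N. and Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160.

Bombieri, E. (1965). On the large sieve. *Mathematika*, 12:201–225.

Bombieri, E., Friedlander, J. B., and Iwaniec, H. (1987). Primes in arithmetic progressions to large moduli. II. *Mathematische Annalen*, 277:361–393.

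Füredi, Z. (1996). New asymptotics for bipartite Turán numbers. *Journal of Combinatorial Theory, Series A*, 75:141–144.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7:484–492.

Kahn, J., Komlós, J., and Szemerédi, E. (1995). On the probability that a random ±1-matrix is singular. *Journal of the American Mathematical Society*, 8:223–240.

Kővári, T., Sós, V. T., and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57.

Long, P. M. and Servedio, R. A. (2014). On the weight of halfspaces over Hamming balls. *SIAM Journal on Discrete Mathematics*, 28:1035–1061.

Muroga, S., Toda, I., and Takasu, S. (1961). Theory of majority decision elements. *Journal of the Franklin Institute*, 271:376–418.

Nguyen, H. H. and Wood, M. M. (2022). Random integral matrices: Universality of surjectivity and the cokernel. *Inventiones Mathematicae*, 228:1–76.

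Schmitt, M. (2004). Some dichotomy theorems for neural learning problems. *Journal of Machine Learning Research*, 5:891–912.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.
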